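# Two Moments Are Enough: A Short Proof for Active Link Classification in Signed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of predicting the edge signs of a directed network from a few queried labels. The main theorem of Le Falher and Vitale (2016) concerns a majority vote over logarithmically many random edges at each node. It bounds the expected number of mistakes by the irregularity $\Psi$ of the labeling plus an excess term, for every graph and every labeling. We give a short, self-contained proof of the full theorem, with explicit constants. At each node we multiply Markov's inequality by Chebyshev's, and we sum over the nodes using $1+nx\le(1+x)^n$. The argument needs no exponential tail bound, no optimisation and no calculus.

## 1. Introduction

A link in a social network may express approval or hostility, and learning which can cost more than learning that the link exists. If most users treat their contacts consistently, a few labels per user should suffice to guess the others.

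Le Falher and Vitale (2016) turned this observation into an active learning algorithm, ALCLOG. It samples about $4\log(d+1)$ of the $d$ edges leaving each node and predicts the rest by majority vote. The benchmark is $\Psi$, the number of edges that disagree with the true majority at their source. Their main guarantee (their Theorem 3) bounds the expected number of mistakes by

$$
\Psi+\mathcal O\left(\frac{\Psi}{\sqrt{\log(4\overline\Psi_0+1)}}\right),
$$

where $\overline\Psi_0$ is the average number of such edges among the nodes that have any.

The difficulty is that the excess must be proportional to $\Psi$, which can be much smaller than the number of edges. Suppose that a fraction $p\le\frac12$ of the edges leaving a node carry the minority label, and that a vote on $s$ samples fails with probability $q$. The excess per edge is $(1-2p)q$, and we need it to be $\mathcal O(p/\sqrt s)$ uniformly in $p$.

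In this work we obtain this estimate from the two most basic tail bounds,

$$
q\le 2p \qquad\text{and}\qquad (1-2p)^2q\le\frac{4p}{s}.
$$

The first does not improve with $s$, and the second says little when $p$ is near $\frac12$. Their product, however, is the square of the required inequality. An integer rounding then makes the bound linear in the irregularity of the node, so that it can be summed directly.

## 2. Related Work

The only earlier proof of the theorem that we know is the original one. It starts from a Chernoff bound and splits the margin $\frac12-p$ into two ranges. It maximises a transcendental function on each range, checks nodes of irregularity one separately, and compares the two outcomes. Finally, it applies Jensen's inequality, using the concavity of $x/\sqrt{\log(4x+1)}$. We keep its node-by-node accounting of mistakes and its count of the queries, and replace all the steps just listed. The subsequent paper of Le Falher, Cesa-Bianchi, Gentile and Vitale (2017) studies the same features in the batch and online settings.

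The single-node estimate is a known statement in nearest neighbour theory. Devroye (1981) bounded the asymptotic error of the $s$-nearest neighbour rule by $1+\mathcal O(1/\sqrt s)$ times the Bayes error, with a sharper constant than ours for large $s$. The factor $1+\sqrt{8/s}$ obtained below appears in Shalev-Shwartz and Ben-David (2014, Lemma 19.7), where it rests on a Chernoff bound and an auxiliary analytic inequality.

Moment methods for majority votes are also standard. Devroye, Györfi and Lugosi (1996, Chapter 5) use Markov's inequality and Cauchy–Schwarz to obtain an excess of order $\sqrt{p/s}$, which is too large here when $p$ is small. Germain et al. (2015) discuss both the Markov bound $q\le2p$ and bounds based on the Chebyshev–Cantelli inequality. That inequality also yields an excess of order $p/\sqrt s$, after a maximisation over the margin.

None of these single-node results addresses the sum over nodes of different degrees. Inserting one into the original proof would still leave the concavity argument, in addition to the proof of the result inserted. Our contribution is to reduce the single-node step to one multiplication and the summation to one rounding.

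## 3. Preliminaries and basic notation

Let $G(V,E)$ be a finite directed graph, and let $\boldsymbol y\in\{-1,+1\}^{E}$ be a labeling of its edges. We write $E_{\rm out}(i)$ for the set of edges leaving node $i$ and $d_{\rm out}(i)$ for its size. Among these edges, $d^+_{\rm out}(i)$ are positive and $d^-_{\rm out}(i)$ are negative. The average degree is $\overline d=|E|/|V|$. Logarithms are natural, although any fixed base greater than one would do.

In the active setting, $\boldsymbol y$ is arbitrary but fixed in advance. The learner knows $G$, selects some edges, observes their labels, and predicts the labels of all other edges. Expectations are over the learner's random selection.

## 4. Link classification using trollness

The *trollness* of a node is the fraction of its outgoing edges that are negative. ALCLOG estimates on which side of $\frac12$ this fraction lies. At each node $i$ with $d_{\rm out}(i)>0$ it takes two steps.

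1. Draw $s(i)=4\lceil\log(d_{\rm out}(i)+1)\rceil$ edges independently and uniformly from $E_{\rm out}(i)$, and query their labels.
2. Assign the majority label of the draws to every unqueried edge of $E_{\rm out}(i)$, resolving a tie in any way.

As in the original analysis, an edge drawn several times casts several votes. Reversing all edges gives the version based on incoming edges, that is, on *unpleasantness*. It therefore needs no separate treatment.

## 5. Link classification analysis

### 5.1 Complexity measures

Following Le Falher and Vitale, define the irregularity of a node and of the labeling by

$$
\Psi(i)=\min\bigl(d^+_{\rm out}(i),d^-_{\rm out}(i)\bigr),
\qquad
\Psi=\sum_{i\in V}\Psi(i).
$$

Let $V_0=\{i\in V:\Psi(i)>0\}$. When $\Psi>0$, set $\overline\Psi_0=\Psi/|V_0|$.

### 5.2 Active setting

Let $m$ denote the number of mistakes of ALCLOG. The following is Theorem 3 of Le Falher and Vitale (2016), with explicit constants. Proofs are in Appendix A.

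**Theorem 1.** *For every directed graph $G(V,E)$ and every labeling with $\Psi>0$,*

$$
\mathbb E\,m\le\Psi+\frac{4\Psi}{\sqrt{\log(4\overline\Psi_0+1)}}.
$$

*The algorithm queries at most $4|V|\bigl(1+\log(\overline d+1)\bigr)$ labels, which is $\mathcal O\bigl(|V|\log(\overline d+1)\bigr)$ when $|E|=\Omega(|V|)$.*

The original proof gives the mistake bound with $10$ in place of the leading factor $4$.

The description of ALCLOG in the original paper can also be read as giving one vote to each distinct observed edge. The votes are then no longer independent. Our proof uses only a mean and a variance, so it covers this reading too.

**Fact 1.** *Theorem 1 holds, with the same constants, if the majority at each node is taken over the distinct edges drawn.*

## 6. Conclusion

The mistake bound for ALCLOG follows from Markov's inequality, Chebyshev's inequality and $1+nx\le(1+x)^n$. The sampling scheme enters only through the observed minority fraction, which must have mean $p$ and variance at most $p/s$. The same bound therefore holds for any selection strategy with these two properties.

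## A. Proofs

**Proof of Theorem 1.** Let $m^{(i)}$ be the number of mistakes on $E_{\rm out}(i)$. If $i\notin V_0$, all these edges have the same label and $m^{(i)}=0$.

*One node.* Fix $i\in V_0$, and put $d=d_{\rm out}(i)$, $s=s(i)$ and $p=\Psi(i)/d\le\frac12$. Let $X$ be the fraction of the $s$ draws that carry the minority label of $E_{\rm out}(i)$ (fix either label if $p=\frac12$). Then

$$
\mathbb E X=p,\qquad \mathbb E(X-p)^2\le\frac ps, \tag{1}
$$

since the variance of $X$ is $p(1-p)/s$.

Let $q=\mathbb P(X\ge\frac12)$. If $X<\frac12$, the algorithm predicts the majority label, so $m^{(i)}\le\Psi(i)$. In any event $m^{(i)}\le d-\Psi(i)$. Hence

$$
\mathbb E\,m^{(i)}\le\Psi(i)+d(1-2p)q. \tag{2}
$$

On the event $X\ge\frac12$ we have $1\le2X$ and $0\le1-2p\le2(X-p)$. By (1),

$$
q\le2\,\mathbb EX=2p,
\qquad
(1-2p)^2q\le4\,\mathbb E(X-p)^2\le\frac{4p}{s}.
$$

Multiplying these inequalities and taking square roots gives $(1-2p)q\le p\sqrt{8/s}$. Since $dp=\Psi(i)$, inequality (2) yields

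$$
\mathbb E\,m^{(i)}\le\Psi(i)+\Psi(i)\sqrt{8/s}. \tag{3}
$$

*All nodes.* Put $L=\log(4\overline\Psi_0+1)$ and, for the same node $i$, let $n=\lceil\overline\Psi_0/\Psi(i)\rceil\ge1$. As $2\Psi(i)\le d$,

$$
4\overline\Psi_0+1\le 2nd+1\le(d+1)^{2n}.
$$

Thus $L\le2n\log(d+1)\le ns/2$, and so $\sqrt{8/s}\le2\sqrt{n/L}\le 2n/\sqrt L$. Since $n\Psi(i)\le\Psi(i)+\overline\Psi_0$, inequality (3) gives

$$
\mathbb E\,m^{(i)}\le\Psi(i)+\frac{2\bigl(\Psi(i)+\overline\Psi_0\bigr)}{\sqrt L}.
$$

Both $\Psi(i)$ and $\overline\Psi_0$ sum to $\Psi$ over $i\in V_0$. Therefore $\mathbb E\,m\le\Psi+4\Psi/\sqrt L$.

*Queries.* By the inequality of arithmetic and geometric means, the total number of draws is at most

$$
4|V|+4\log\prod_{i\in V}\bigl(d_{\rm out}(i)+1\bigr)\le4|V|+4|V|\log(\overline d+1).
$$

If $|E|=\Omega(|V|)$, then $\log(\overline d+1)$ is bounded away from zero, and the first term is absorbed into the second. ∎

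**Proof of Fact 1.** We use the classical observation that discarding repetitions preserves the mean and cannot increase the variance (Basu, 1958; Raj and Khamis, 1958). Its proof is as follows.

Fix $i\in V_0$. Let $S$ be the set of distinct edges drawn at $i$, and let $X'$ be the fraction of $S$ carrying the minority label. Given $S$, each draw is uniform on $S$ by symmetry, so $X'=\mathbb E[X\mid S]$. Consequently $\mathbb EX'=p$ and $\operatorname{Var}X'\le\operatorname{Var}X$.

Thus $X'$ satisfies (1), and the rest of the proof of Theorem 1 applies with $X'$ in place of $X$. ∎
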